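# The Exact Worst-Case Residual of Iterated Averages of Resolvents in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_r=a_0I+a_1J_r^1+\dots+a_NJ_r^N$ be a convex combination of the identity and the resolvents, with fixed parameter $r$, of accretive operators satisfying a range condition. Assume that the underlying set is bounded or that there is a common zero. For $a_0=0$ we find, for every $n$ and all weights, the largest normalized value of $\|S_r^{n+1}x-S_r^nx\|$ over all Banach spaces. It is a Taylor coefficient of an explicit rational function, it is attained in a finite-dimensional space, and it is asymptotic to $(\pi n\sum a_i^2)^{-1/2}$. For $0<a_0<1$ we determine the worst case up to absolute constant factors.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Banach space $E$, and $\Lambda=\{1,\dots,N\}$. An operator $A\subset E\times E$ is *accretive* when $\|x-x'+s(y-y')\|\ge\|x-x'\|$ for $y\in Ax$, $y'\in Ax'$ and $s>0$. It is *m-accretive* when, in addition, $R(I+rA)=E$ for one, and hence every, $r>0$. We consider accretive operators $A_i$, $i\in\Lambda$, with
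$$\operatorname{cl}D(A_i)\subset C\subset\bigcap_{r>0}R(I+rA_i),\tag{1.1}$$
and write $F$ for their set of common zeros. With $J_r^i=(I+rA_i)^{-1}$, put
$$S_r=a_0I+\sum_{i\in\Lambda}a_iJ_r^i,\qquad a_0\ge0,\quad a_i>0\ (i\in\Lambda),\quad \sum_{i=0}^Na_i=1.\tag{1.2}$$

In 2007, Zegeye and Shahzad [14] used such a mapping, with $a_0>0$, in a Halpern iteration. Hu and Wang [12] then studied
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S_{r_n}\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big),\tag{1.3}$$
where $f$ is a contraction, in strictly convex spaces with a uniformly Gâteaux differentiable norm. They obtain asymptotic regularity from the term $\beta_nx_n$. This suggests a question about $S_r$: *how much asymptotic regularity do the resolvents themselves supply, and how does it depend on their weights?*

To make the question precise, fix $r>0$ and $x_0\in C$, and suppose that $\kappa<\infty$ satisfies
$$x_{n+1}=S_rx_n,\qquad \|J_r^ix_n-x_0\|\le\kappa\qquad(i\in\Lambda,\ n\ge0).\tag{1.4}$$
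One may take $\kappa=\operatorname{diam}C$ if $C$ is bounded, or $\kappa=2\|x_0-x^*\|$ if $x^*\in F$.

In a Hilbert space $S_r$ is again a resolvent. Hence $\|x_{n+1}-x_n\|\le\|x_0-x^*\|/\sqrt{n+1}$ for all weights, and Gu and Yang [11] found the sharp form of this bound. For Banach spaces, qualitative results are due to Bruck and Reich [6] under uniform convexity, and to Reich and Shafrir [13] for a single resolvent.

In 1996, Baillon and Bruck [1] proved a rate for averaged mappings in every normed space. For $a_0>0$ and $\kappa=\operatorname{diam}C$ it gives
$$\|x_{n+1}-x_n\|\le\kappa\sqrt{\frac{1-a_0}{\pi a_0n}}.\tag{1.5}$$
Cominetti, Soto and Vaisman [7] extended it to variable relaxation. More recently, Bravo and Cominetti [3] described the worst case by a recursion of optimal transport problems; see also [2, 4, 8]. These results concern arbitrary nonexpansive or Lipschitz mappings. In particular, (1.5) does not involve $a_1,\dots,a_N$ individually, and it is void at $a_0=0$.

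In this paper we answer the question for the iteration (1.4). Set
$$\tau=1-a_0,\qquad b_i=\frac{a_i}{\tau},\qquad q=\sum_{i\in\Lambda}b_i^2,\qquad \sigma=\frac{a_0}{\tau}+q.\tag{1.6}$$
Our results go beyond the work above in three respects.

1. For $a_0=0$ and $m<n$, the best constant in $\|x_n-x_m\|\le\kappa\,d_{m,n}$, over all Banach spaces, is given by
$$\sum_{m,n\ge0}d_{m,n}s^mt^n=\frac{t-s}{(1-s)(1-t)\Big(1-st\sum_{i\in\Lambda}\frac{a_i}{1+a_i(1-s)(1-t)}\Big)}.\tag{1.7}$$
The constant is the same if only spaces that are uniformly convex and uniformly smooth are allowed, and a common zero is required.

2. For $a_0=0$, the worst-case residual $d_{n,n+1}$ is asymptotic to $(\pi n\sum a_i^2)^{-1/2}$. Thus $N$ equal weights cost a factor $\sqrt N$ that is absent in Hilbert space.

3. For every $a_0\in[0,1)$ and $n\ge1$, the worst-case value of $\|x_{n+1}-x_n\|/\kappa$ lies between $\frac16$ and $6$ times $\min\{\tau,(\sigma n)^{-1/2}\}$. Asymptotically it is at most $(\pi\sigma n)^{-1/2}$, which improves (1.5). When the weights are small, the identity contributes about $a_0$ to $\sigma$, while a resolvent contributes only about $a_i^2$.

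Several ideas are borrowed. The double-index comparison for one resolvent goes back to Crandall and Liggett [9], and we claim no novelty for the order $n^{-1/2}$ when $N=1$. The treatment of the identity term follows [1, 7]. Realizing extremal distances in a maximum norm by Lipschitz functions, and using a quadrangle inequality, are ideas from [2, 3]. The new ingredients are a coupled recursion for several resolvents, its explicit solution, and the proof that it is exact for $a_0=0$.

## 2. Preliminaries and Lemmas

Following Bruck [5], a mapping $T$ is *firmly nonexpansive* if
$$\|Tx-Ty\|\le\|(1-t)(Tx-Ty)+t(x-y)\|,\qquad 0\le t\le1.\tag{2.1}$$
Every resolvent of an accretive operator has this property. Conversely, let $T:E\to E$ satisfy (2.1). By convexity in $t$, the inequality holds for all $t\ge0$. Hence $A=r^{-1}(T^{-1}-I)$ is m-accretive, $D(A)=T(E)$, and $(I+rA)^{-1}=T$.

**Lemma 2.1** (see [10, Section XIII.5, Theorem 5]). *Let $R_n\ge0$ be monotone and $\gamma>0$. If $\sqrt{1-u}\sum_{n\ge0}R_nu^n\to\gamma$ as $u\uparrow1$, then $R_n\sim\gamma/\sqrt{\pi n}$.*

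**Lemma 2.2.** *Let $E=\ell^\infty_\nu$ and $C=[-\frac12,\frac12]^\nu$. Suppose that finitely many pairs $(u_k,v_k)\in E\times C$ satisfy*
$$\|v_k-v_l\|\le\|(1-t)(v_k-v_l)+t(u_k-u_l)\|,\qquad0\le t\le1.\tag{2.2}$$
*Then some firmly nonexpansive $T:E\to C$ satisfies $Tu_k=v_k$ for all $k$.*

*Proof.* For $0<\varepsilon<1$, the assignment $(1-\varepsilon)v_k+\varepsilon u_k\mapsto v_k$ is well defined and nonexpansive. Extend each coordinate to a $1$-Lipschitz function and truncate it. This gives a nonexpansive $U_\varepsilon:E\to C$.

Let $T_\varepsilon x$ be the unique solution of $y=\varepsilon x+(1-\varepsilon)U_\varepsilon y$. Then $T_\varepsilon$ is a resolvent of the accretive operator $I-U_\varepsilon$, so it is firmly nonexpansive. Also $T_\varepsilon u_k=(1-\varepsilon)v_k+\varepsilon u_k$ and $T_\varepsilon x\in\varepsilon x+(1-\varepsilon)C$. By the Arzelà–Ascoli theorem, $T_\varepsilon$ converges pointwise along a sequence $\varepsilon\to0$. The limit has the required properties. □

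An *array* is a bounded family $g=(g_{m,n})_{m,n\in\mathbb Z}$ of real numbers or vectors. It is *antisymmetric* if $g_{n,m}=-g_{m,n}$. Put $w_k=\tau a_0^{k-1}$ for $k\ge1$, with $0^0=1$, so that $\sum w_k=1$. Define
$$(Pg)_{m,n}=\sum_{k<m}w_{m-k}g_{k,n},\qquad (Qg)_{m,n}=\sum_{l<n}w_{n-l}g_{m,l}.$$
For an $N$-tuple $g=(g^i)$ of arrays, let
$$\begin{aligned}(Lg)^i&=a_i\Big(P+Q+\frac{a_0}{\tau}PQ\Big)g^i+\sum_{j\ne i}b_jPQg^j\\&=a_ig^i-a_i(I-P)(I-Q)g^i+\sum_{j\in\Lambda}b_jPQg^j.\end{aligned}\tag{2.3}$$
The two expressions agree because $b_i-a_i=a_ia_0/\tau$. The operator $L$ preserves antisymmetry and commutes with translations of $\mathbb Z^2$.

**Lemma 2.3.** *Let the arrays $g^j$ be antisymmetric and let $m<n$. Then $(Lg)^i_{m,n}$ and $(PQg^i)_{m,n}$ are combinations, with nonnegative coefficients independent of $g$, of entries $g^j_{k,l}$ with*
$$k\le m\le l\le n,\qquad k<l,\qquad k+l<m+n.$$
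*The coefficients of $(Lg)^i_{m,n}$ have sum at most $1+a_i$.*

*Proof.* For $l<m$ we have $w_{n-l}=a_0^{n-m}w_{m-l}$. For one antisymmetric array $g$, it follows that
$$(PQg)_{m,n}=\sum_{k<m}\ \sum_{m\le l<n}w_{m-k}w_{n-l}g_{k,l},$$
$$(Qg)_{m,n}=\sum_{m<l<n}w_{n-l}g_{m,l}-a_0^{n-m}\sum_{k<m}w_{m-k}g_{k,m}.$$
Since $(a_0/\tau)w_{n-m}=a_0^{n-m}$, the negative terms cancel in
$$\Big(Qg+\frac{a_0}{\tau}PQg\Big)_{m,n}=\sum_{m<l<n}w_{n-l}\Big(g_{m,l}+\frac{a_0}{\tau}\sum_{k<m}w_{m-k}g_{k,l}\Big).$$
Insert these formulas in the first line of (2.3). The sum of the coefficients is at most $a_i(1+1/\tau)+1-b_i=1+a_i$. □

We now define the comparison arrays $c^i$. They are real and antisymmetric. For $m<0$, set $c^i_{m,n}=1$ if $n\ge0$ and $c^i_{m,n}=0$ if $n<0$. For $0\le m<n$, set
$$(1+a_i)c^i_{m,n}=(Lc)^i_{m,n}.\tag{2.4}$$
By Lemma 2.3, this is a recursion on $m+n$, and $0\le c^i_{m,n}\le1$ for $m<n$. By antisymmetry, (2.4) holds for all $m,n\ge0$. Put
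$$d=\sum_{j\in\Lambda}b_jPQc^j,\qquad \Delta^i=(I-P)(I-Q)c^i,\qquad R_n=d_{n,n+1}.$$
Then (2.4) reads
$$c^i_{m,n}+a_i\Delta^i_{m,n}=d_{m,n},\qquad m,n\ge0.\tag{2.5}$$

**Lemma 2.4.** (i) *If $n\ge1$ and $m<n$, then $c^i_{m,n}\le c^i_{m-1,n-1}$. Moreover, $\tau=R_0\ge R_1\ge\cdots\ge0$.*

(ii) *Write $W=(1-s)(1-t)$, $\Omega=(1-a_0s)(1-a_0t)$, and*
$$H=\frac{a_0}{\tau}+st\sum_{i\in\Lambda}\frac{a_i^2}{\Omega+a_iW}.$$
*For $(s,t)$ near the origin, and also for $t=\bar s$ with $|s|<1$,*
$$D(s,t):=\sum_{m,n\ge0}d_{m,n}s^mt^n=\frac{t-s}{W(1-st+WH)}.\tag{2.6}$$
*For $a_0=0$ this is* (1.7).

*Proof.* (i) Let $\delta^i_{m,n}=c^i_{m-1,n-1}-c^i_{m,n}$. For $m\le0$ and $n\ge1$ we have $\delta^i_{m,n}=1-c^i_{m,n}\ge0$. For $m,n\ge1$, the arrays $\delta^i$ satisfy (2.4). Lemma 2.3 and induction on $m+n$ give $\delta^i_{m,n}\ge0$ for $1\le m<n$; only entries with second index at least $1$ occur. Therefore
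$$R_{n-1}-R_n=\sum_jb_j(PQ\delta^j)_{n,n+1}\ge0,\qquad n\ge1.$$
Finally, $R_0=w_1=\tau$, and $R_n\ge0$ by Lemma 2.3.

(ii) Let $g_{m,n}=\mathbf 1_{\{n\ge0\}}-\mathbf 1_{\{m\ge0\}}$. Then $c^i-g$ vanishes outside the quadrant $m,n\ge0$ and equals $c^i$ on it. We have $(I-P)(I-Q)g=0$, and $(PQg)_{m,n}=a_0^m-a_0^n$ on the quadrant.

On generating functions of arrays supported in the quadrant, $P$ and $Q$ act as multiplication by $\tau s/(1-a_0s)$ and $\tau t/(1-a_0t)$. Let $\Gamma^i=\sum_{m,n\ge0}c^i_{m,n}s^mt^n$. For $|s|,|t|<1$, equation (2.5) and the definition of $d$ give
$$\Big(1+\frac{a_iW}{\Omega}\Big)\Gamma^i=D,\qquad D=\frac{\tau(t-s)}{W\Omega}+\frac{\tau^2st}{\Omega}\sum_ib_i\Gamma^i.$$
Eliminate $\Gamma^i$ and use $\Omega=a_0W+\tau(1-a_0st)$ to obtain (2.6). When $t=\bar s$, all the denominators are positive. □

When $a_0=0$, the operators $P$ and $Q$ are unit shifts, so that
$$d_{m,n}=\sum_ja_jc^j_{m-1,n-1},\qquad\Delta^i_{m,n}=c^i_{m,n}+c^i_{m-1,n-1}-c^i_{m-1,n}-c^i_{m,n-1}.$$

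**Lemma 2.5.** *Let $a_0=0$. For $0\le m<n$ we have $\Delta^i_{m,n}\ge0$ and $c^i_{m-1,n}\ge c^i_{m,n}$. Moreover, $(k,l)\mapsto|c^i_{k,l}|$ is a pseudometric on $\{-1,0,1,\dots\}$.*

*Proof.* For $n\ge1$, (2.5) gives $a_i\Delta^i_{0,n}=1-c^i_{0,n}\ge0$. The arrays $\Delta^i$ are antisymmetric and satisfy (2.4) for $m,n\ge1$. As $a_0=0$, that recursion involves only the positions $(m-1,n)$, $(m,n-1)$ and $(m-1,n-1)$. Induction proves $\Delta^i_{m,n}\ge0$.

Now omit the index $i$. For $0\le m<n$,
$$c_{m,n}-c_{m,n-1}=\sum_{k=0}^m\Delta_{k,n}\ge0.$$
Together with Lemma 2.4(i), this gives $c_{m-1,n}\ge c_{m-1,n-1}\ge c_{m,n}$. Hence $c_{k,l'}\ge\max\{c_{k,l},c_{l,l'}\}$ whenever $-1\le k\le l\le l'$. Summing $\Delta_{m,n}$ over $k<m\le l<n\le l'$ gives $c_{k,l'}\le c_{k,l}+c_{l,l'}$. These inequalities imply all the triangle inequalities. □

## 3. Main Results

Two conventions are in force in this section.

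(i) The operators $A_i$ are accretive and satisfy (1.1), and $r>0$ is fixed. No geometric property of $E$ is assumed.

(ii) The weights are as in (1.2) and (1.6), and $d_{m,n}$ and $R_n=d_{n,n+1}$ are the coefficients in (2.6).

**Theorem 3.1.** *If $\{x_n\}$ and $\kappa$ satisfy* (1.4), *then*
$$\|x_n-x_m\|\le\kappa\,d_{m,n},\qquad0\le m<n.\tag{3.1}$$

*Proof.* Put $y^i_n=J_r^ix_n$ for $n\ge0$ and $y^i_n=x_0$ for $n<0$. Induction gives
$$x_n=\sum_ib_i\sum_{l<n}w_{n-l}y^i_l,\qquad n\ge0.$$
The antisymmetric arrays $v^i_{m,n}=y^i_n-y^i_m$ therefore satisfy
$$(I-P)(I-Q)v^i=0,\qquad\sum_jb_j(PQv^j)_{m,n}=x_n-x_m\quad(m,n\ge0).$$
Apply (2.1) to $J_r^i$ with $t=1/(1+a_i)$, and use the second line of (2.3). For $0\le m<n$ we get
$$(1+a_i)\|v^i_{m,n}\|\le\|a_iv^i_{m,n}+x_n-x_m\|=\|(Lv)^i_{m,n}\|.\tag{3.2}$$

We claim that $\|v^i_{m,n}\|\le\kappa c^i_{m,n}$ for $m<n$. For $m<0$ this follows from (1.4). For $m\ge0$ it follows by induction on $m+n$ from (3.2), Lemma 2.3 and (2.4). Applying Lemma 2.3 to $PQv^j$ now yields (3.1). □

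**Theorem 3.2.** *Let $a_0=0$ and $M\ge1$. There are an integer $\nu$, m-accretive operators $A_i$ on $\ell^\infty_\nu$ with domains in $C=[-\frac12,\frac12]^\nu$ and common zero $0$, and a point $x_0\in C$, such that*
$$\|S_r^nx_0-S_r^mx_0\|=d_{m,n},\qquad0\le m<n\le M.$$
*Thus* (3.1) *is attained with $\kappa=\operatorname{diam}C=2\|x_0\|=1$.*

*Proof.* Let $Z$ consist of the pairs $(i,k)$ with $i\in\Lambda$ and $-1\le k\le M$, where all the pairs $(i,-1)$ are identified. Let $\mathcal L$ be the set of functions $\phi:Z\to[-\frac12,\frac12]$ with
$$|\phi(i,k)-\phi(i,l)|\le|c^i_{k,l}|\qquad\text{for all }i,k,l.$$
This set is a polytope; call its vertices $\phi_1,\dots,\phi_\nu$. Define points of $C$ by
$$y^i_k=(\phi_1(i,k),\dots,\phi_\nu(i,k)),\qquad x_k=\sum_ia_iy^i_{k-1}\quad(0\le k\le M).$$
Then $\|y^i_k-y^i_l\|\le|c^i_{k,l}|$. Each $\phi\in\mathcal L$ is a convex combination of vertices. It therefore induces a linear functional of norm at most one on $\ell^\infty_\nu$, also denoted by $\phi$, with $\phi(y^i_k)=\phi(i,k)$.

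Fix $0\le m<n\le M$. By Lemma 2.5, the function
$$\phi(j,k)=|c^j_{m-1,k}|-\tfrac12\tag{3.3}$$
belongs to $\mathcal L$. Its value at $k=-1$ is independent of $j$. It gives $\phi(x_n-x_m)=d_{m,n}$. The triangle inequality gives the opposite bound, so $\|x_n-x_m\|=d_{m,n}$.

Next fix $i$, and put $h=c^i_{m-1,n}-c^i_{m,n}$. By Lemma 2.5, $0\le h\le c^i_{m-1,m}$. Define $\psi$ by (3.3) for $j\ne i$, and by
$$\psi(i,k)=\min\big\{|c^i_{m-1,k}|,\ h+|c^i_{m,k}|\big\}-\tfrac12.$$
The definitions agree at $k=-1$, where the value is $-\frac12$ if $m=0$ and $\frac12$ otherwise. A minimum of $1$-Lipschitz functions is $1$-Lipschitz, so $\psi\in\mathcal L$. Since $\Delta^i_{m,n}\ge0$, the values of $\psi(i,k)+\frac12$ at $k=m-1,\ m,\ n-1,\ n$ are, respectively,
$$0,\qquad h,\qquad c^i_{m-1,n-1}-\Delta^i_{m,n},\qquad c^i_{m-1,n}.$$
By (2.5),
$$\psi(y^i_n-y^i_m)=c^i_{m,n},\qquad\psi(x_n-x_m)=d_{m,n}-a_i\Delta^i_{m,n}=c^i_{m,n}.$$
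Consequently, for $0\le t\le1$,
$$\|(1-t)(y^i_n-y^i_m)+t(x_n-x_m)\|\ge c^i_{m,n}\ge\|y^i_n-y^i_m\|.$$
The constant function $\frac12$ also belongs to $\mathcal L$. It gives $\|x_0\|=\frac12$ and $\|(1-t)y^i_k+tx_k\|\ge\frac12\ge\|y^i_k\|$.

We have shown that, for each $i$, the pairs $(x_k,y^i_k)$ with $0\le k\le M$, together with $(0,0)$, satisfy (2.2). Extend them by Lemma 2.2 to a firmly nonexpansive $T_i:\ell^\infty_\nu\to C$, and set $A_i=r^{-1}(T_i^{-1}-I)$. Then $0\in A_i0$ and $S_rx_k=x_{k+1}$ for $k<M$. □

The geometric hypotheses of [12] do not reduce these constants.

**Corollary 3.3.** *Let $a_0=0$ and $0\le m<n$. The supremum of $\|x_n-x_m\|/\operatorname{diam}C$ is still $d_{m,n}$ if $E$ ranges only over the spaces $\ell^p_\nu$ with $1<p<\infty$ and $\nu\ge1$, and the operators are required to be Lipschitz on $C$ and to have a common zero.*

*Proof.* Take the example of Theorem 3.2 with $M=n$. For $0<\varepsilon<1$, let $U_i=(I+\varepsilon rA_i)^{-1}$. This mapping takes values in $C$ and fixes $0$. The mapping $\nu^{-1/p}U_i$ is a self-mapping of $C$ that is nonexpansive in $\ell^p_\nu$. Hence
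$$B_i=\frac{1-\varepsilon}{\varepsilon r}\big(I-\nu^{-1/p}U_i\big)\big|_C$$
is Lipschitz and accretive in $\ell^p_\nu$, satisfies (1.1), and vanishes at $0$.

The point $(I+rB_i)^{-1}x$ solves $y=\varepsilon x+(1-\varepsilon)\nu^{-1/p}U_iy$. The same equation without the factor $\nu^{-1/p}$ has the solution $\varepsilon x+(1-\varepsilon)J_r^ix$. For $x\in C$, the two solutions differ by at most $(1-\nu^{-1/p})/\varepsilon$ in the maximum norm. Let $p\to\infty$ and then $\varepsilon\to0$. The first $n$ iterates tend to those of Theorem 3.2, and the diameter $\nu^{1/p}$ of $C$ tends to $1$. □

**Theorem 3.4.** *For every $a_0\in[0,1)$ and $n\ge1$,*
$$R_n\le\min\Big\{\tau,\frac6{\sqrt{\sigma n}}\Big\}.\tag{3.4}$$
*For fixed weights, $R_n\sim(\pi\sigma n)^{-1/2}$ as $n\to\infty$.*

*Proof.* Let $0<u<1$, and put $t=\sqrt u\,e^{\mathrm i\theta}$ and $s=\bar t$ in (2.6). By antisymmetry, the left side equals
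$$2\mathrm i\sum_{m<n}d_{m,n}u^{(m+n)/2}\sin((n-m)\theta).$$
Taking the coefficient of $\sin\theta$ gives
$$R(u):=\sum_{n\ge0}R_nu^n=\frac2\pi\int_0^\pi\frac{\sin^2\theta}{W(1-u+WH)}\,d\theta,\tag{3.5}$$
where $W=(1-\sqrt u)^2+4\sqrt u\sin^2(\theta/2)$.

We have $W\ge\sin^2\theta$ and $W\ge4u\sin^2(\theta/2)$. Also
$$\Omega+a_iW\le(1+a_0)^2+4(1-a_0)\le5,\qquad\sum_{i\in\Lambda}a_i^2=\tau^2q\ge q-\frac{2a_0}{\tau}.$$
These two estimates give $H\ge u\sigma/5$. Thus the integrand in (3.5) is at most
$$\big(1-u+\tfrac45u^2\sigma\sin^2(\theta/2)\big)^{-1}.\tag{3.6}$$
Integrating (3.6) yields $R(u)\le\sqrt5/(u\sqrt{\sigma(1-u)})$.

Take $u=n/(n+1)$. Since $R_k$ is nonincreasing, $R(u)\ge(n+1)(1-e^{-1})R_n$. Hence
$$R_n\le\frac{\sqrt{10}}{(1-e^{-1})\sqrt{\sigma n}}\le\frac6{\sqrt{\sigma n}}.$$
Together with $R_n\le R_0=\tau$, this proves (3.4).

Finally, substitute $\theta=\sqrt{1-u}\,\varphi$ in (3.5). For fixed $\varphi>0$, as $u\uparrow1$,
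$$\frac{W}{1-u}\to\varphi^2,\qquad\frac{\sin^2\theta}{W}\to1,\qquad H\to\sigma.$$
For $u\ge\frac12$, (3.6) supplies the integrable majorant $(1+\sigma\varphi^2/(5\pi^2))^{-1}$. Therefore
$$\sqrt{1-u}\,R(u)\longrightarrow\frac2\pi\int_0^\infty\frac{d\varphi}{1+\sigma\varphi^2}=\frac1{\sqrt\sigma},$$
and Lemma 2.1 completes the proof. □

**Corollary 3.5.** *Let $a_0=0$ and $a_i=1/N$ for $i\in\Lambda$. For $n\ge1$, the largest possible value of $\|x_{n+1}-x_n\|/\kappa$ is*
$$R_n=\frac N{N+1}\sum_{k=0}^{n-1}\binom{n-1}{k}\frac{1}{k+1}\binom{2k}{k}\Big(\frac{-N}{(N+1)^2}\Big)^k,\tag{3.7}$$
*and $R_n\sim\sqrt{N/(\pi n)}$ as $n\to\infty$. For $N=1$, it equals $4^{-n}\binom{2n}{n}$.*

*Proof.* By Theorems 3.1, 3.2 and 3.4, it remains only to compute $R_n$. Here $H=u/(N+W)$, so the integrand in (3.5) is
$$\frac{\sin^2\theta}{1-u}\Big(\frac1W-\frac{u}{W+N(1-u)}\Big).$$
For $B>2\sqrt u$,
$$\frac2\pi\int_0^\pi\frac{\sin^2\theta}{B-2\sqrt u\cos\theta}\,d\theta=\frac{B-\sqrt{B^2-4u}}{2u}.$$
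Using this with $B=1+u$ and with $B=1+u+N(1-u)$, we obtain
$$R(u)=\frac{1-N}{2}+\frac{N+1}{2}\sqrt{1+\frac{4N}{(N+1)^2}\,\frac{u}{1-u}}.$$
The binomial series gives (3.7). For $N=1$, we have $R(u)=(1-u)^{-1/2}$. □

**Remark 3.6.** The sum in (3.7) is ${}_2F_1\big(\frac12,1-n;2;4N/(N+1)^2\big)$. The same function occurs in [1] as an upper bound for an averaged mapping with identity weight $1/(N+1)$. For the mean of $N$ resolvents it gives the exact worst case.

The next theorem shows that (3.4) has the right order for all weights, including those with $a_0>0$.

**Theorem 3.7.** *Let $a_0\in[0,1)$ and $n\ge1$. On a real space of dimension $2N$, there are m-accretive operators with linear resolvents and common zero $0$, and a point $x_0\ne0$, such that, with $\kappa=2\|x_0\|$,*
$$\|x_{n+1}-x_n\|\ge\frac\kappa6\min\Big\{\tau,\frac1{\sqrt{\sigma n}}\Big\}.$$

*Proof.* Regard $\mathbb C^N$, with the maximum norm, as a real space. Put
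$$\varepsilon=\frac18\min\Big\{1,\frac1{n\tau^2\sigma}\Big\},\qquad\theta=\arccos(1-\varepsilon),\qquad\rho=1-q\varepsilon,\qquad z=\rho e^{\mathrm i\theta},$$
$$\eta_j=\frac1{\rho+b_j\varepsilon},\qquad Y=\sum_jb_j\eta_j,\qquad\gamma_j=1-\frac{\mathrm ib_j\sin\theta}{\rho}.$$
Jensen's inequality gives $Y\ge1$. Also $1-b_j\eta_j=\eta_j(\rho-b_j\cos\theta)\ge0$. We can therefore choose $\omega_j\in\mathbb C$ with $|\omega_j|\le1$ and
$$\omega_j(Y-b_j\eta_j)=e^{\mathrm i\theta}(1-b_j\eta_j).$$

Define linear mappings $T_j$ by $(T_j\xi)_j=\xi_j/\gamma_j$ and $(T_j\xi)_l=\omega_l\xi_j/\gamma_j$ for $l\ne j$. Since $\operatorname{Re}\gamma_j=1$,
$$\|T_j\xi\|=|\xi_j/\gamma_j|\le|1-t+t\gamma_j|\,|\xi_j/\gamma_j|\le\|(1-t)T_j\xi+t\xi\|.$$
Thus $T_j=J_r^j$ for an m-accretive operator $A_j$ with $0\in A_j0$.

Let $x_0=(\gamma_j\eta_j)_{j\in\Lambda}$. The $l$th coordinate of $\sum_jb_jT_jx_0$ is
$$b_l\eta_l+\omega_l(Y-b_l\eta_l)=\eta_l\big(b_l+e^{\mathrm i\theta}(\rho-b_l\cos\theta)\big)=z\gamma_l\eta_l.$$
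Hence $S_rx_0=\zeta x_0$, where $\zeta=a_0+\tau z$.

Direct computation gives $1-|z|^2\le2q\varepsilon$ and
$$|1-z|^2=2\varepsilon-q(2-q)\varepsilon^2\in\big[\tfrac{15}{8}\varepsilon,\,2\varepsilon\big].$$
Since $\tau(q+a_0)\le2\tau^2\sigma$, it follows that
$$|\zeta|^2=a_0+\tau|z|^2-a_0\tau|1-z|^2\ge1-4\tau^2\sigma\varepsilon\ge1-\frac1{2n}.$$
Thus $|\zeta|^{2n}\ge\frac12$, and
$$\|x_{n+1}-x_n\|^2=\tau^2|1-z|^2|\zeta|^{2n}\|x_0\|^2\ge\frac{15}{128}\min\Big\{\tau^2,\frac1{\sigma n}\Big\}\|x_0\|^2.$$
As $15/128>1/9$, the assertion follows. □

We close by returning to (1.3), with the term $\beta_nx_n$ removed.

**Corollary 3.8.** *Let $x^*\in F$, let $f:C\to C$ be a contraction with constant $\lambda<1$, and let $\alpha_n\in[0,1]$. Let $\{x_n\}_{n\ge0}$ satisfy* (1.3) *with $\beta_n\equiv0$ and $r_n\equiv r$. Put*
$$K=\max\Big\{\|x_0-x^*\|,\ \frac{\|f(x^*)-x^*\|}{1-\lambda}\Big\}.$$
*Then, for $1\le l\le n$,*
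$$\|x_n-S_rx_n\|\le\frac{12K}{\sqrt{\sigma l}}+4K\sum_{k=n-l}^{n-1}\alpha_k.$$
*In particular, $\alpha_n\to0$ implies $x_n-S_rx_n\to0$, also when $a_0=0$.*

*Proof.* By induction, $x_k$ and $f(x_k)$ lie within distance $K$ of $x^*$. Hence $\|x_{k+1}-S_rx_k\|\le2K\alpha_k$. The point $y=S_r^lx_{n-l}$ therefore satisfies $\|x_n-y\|\le2K\sum_{k=n-l}^{n-1}\alpha_k$. Theorems 3.1 and 3.4, with $\kappa=2K$, give $\|y-S_ry\|\le12K/\sqrt{\sigma l}$. Now use $\|x_n-S_rx_n\|\le2\|x_n-y\|+\|y-S_ry\|$. □

**Remark 3.9.**

(i) For $a_0>0$, we do not claim that $R_n$ is attained. Theorems 3.1, 3.4 and 3.7 determine the worst case only up to absolute factors, and its exact value is left open.

(ii) All the results concern a fixed parameter $r$. The extremal examples depend on the number of steps, and the lower bounds are not assertions about any one prescribed space.
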